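# A Sharp Amplitude Threshold for Action-Manipulation Attacks Against Continuous Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for action-manipulation attacks on continuous reinforcement learning (RL) assume that the agent keeps sublinear regret while under attack, and they let the attacker move an action arbitrarily far. We need neither condition when the agent runs Gaussian policy gradient. Let $\sigma$ be its exploration noise per coordinate, and let the attacker move each action by at most $\lambda\sigma$ in Euclidean norm. For smooth, nondegenerate environments and small $\sigma$, we prove a phase transition at
$$\lambda_*=\sqrt{\pi/2}\approx1.2533$$
in every action dimension. Below $\lambda_*$, even an omniscient Markov attacker leaves the agent ascending its true return. Above $\lambda_*$, a black-box attacker turns the agent's gradient estimates into those of supervised imitation of an arbitrary target policy. This holds for continuous states and any smooth policy architecture, and the target may be the worst policy. With finitely many separately parametrized states, a *blind* attack reaches the same threshold. It adds a fixed travelling wave to the actions and never observes a reward.

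## 1 Introduction

An RL controller learns from the consequences of the commands it sends to its actuators. An attacker who alters these commands during training can therefore influence the learned policy. Luo, Yang, Zhou and Wang [1] formulated this threat for continuous states and actions. Their LCBT attack searches for the worst action and executes it whenever the agent leaves a ball around the target action.

Their guarantee requires the agent to have sublinear dynamic regret in the environment that the attacker creates. This is not known for the gradient-based agents in their experiments. Their cost counts altered steps, so it does not distinguish a slight change of torque from its reversal. Two questions remain: **1) Can a gradient-based agent provably be driven to a target policy? 2) How small can the perturbations be?**

We answer both for Gaussian policy gradient. The threshold comes from a simple identity. If $z$ is standard normal and $\varrho$ has the Rayleigh density $te^{-t^2/2}$, then
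$$\mathbb E[z f(x+\sigma z)]=\tfrac1{\sqrt{2\pi}}\,\mathbb E[f(x+\sigma\varrho)-f(x-\sigma\varrho)],\qquad \mathbb E\varrho=\sqrt{\pi/2}.$$
Along any direction, the agent thus compares two clouds of actions centred at $x\pm\lambda_*\sigma$. A larger perturbation can carry the two centres past each other. The difficulty is to exploit this without knowing the policy or the environment, including at the optimum, where there is no slope to reverse. Our contributions are the following.

- **An exact threshold.** Above $\lambda_*$, a white-box attack teaches a linear agent any policy in its class with loss of order $\sqrt K$ in $K$ episodes (Theorem 1). The constant cannot be lowered (Theorem 2).
- **Black-box control of any smooth architecture.** At every amplitude above $\lambda_*$, an attacker who sees only trajectories can forge the gradient of an imitation loss (Theorem 3).
- **A blind attack.** Against tabular agents, a wave fixed before training brings the policy into the target set and keeps it there, at the same threshold (Theorem 4).

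In action dimension $d$, these attacks spend about a fraction $\pi/(2d)$ of the energy of the agent's own exploration noise.

## 2 Related Work

Liu and Lai [2] gave a black-box action attack on finite Markov decision processes (MDPs), and [1] extended it to continuous spaces. Their general guarantees assume sublinear dynamic regret and exclude the worst policy as a target. Rangi et al. [3] showed that some targets are unreachable if target actions are never altered. Bounded perturbations of deep agents are studied in [4, 5], without a proof of convergence to a target. Rathbun et al. [6] implant backdoors without access to rewards by making the target action optimal. Our perturbations barely change the value of any policy. For reward poisoning, Zhang et al. [7] give lower and upper amplitude thresholds against Q-learning, and [8] characterizes attackable linear MDPs. Theorem 2(c) is in the spirit of the robustness of policy gradient to rare corruptions [9].

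The closest mechanism is the deception of extremum-seeking players by Tang et al. [10]. There a deceiver who knows the victim's probing signal injects it into its own action, which creates a locally stable false equilibrium. Our black-box attackers do not know the exploration noise, and we determine the least amplitude needed.

We also borrow several ideas. Theorem 3 uses Blackwell approachability [11] to achieve gradient matching, a goal familiar from data poisoning [12]. Theorem 4 rests on phase locking [13] and, like Nussbaum's controller [14], uses oscillation to cope with an unknown sign.

| Attack | Agent | Perturbation | Past data used | Target |
|---|---|---|---|---|
| LCB-H [2], LCBT [1] | sublinear dynamic regret | unrestricted | trajectories | worst policy excluded |
| VA2C-P [4] | policy gradient | bounded | trajectories | no convergence proof |
| Ledger (Theorem 3) | policy gradient, smooth architecture | any $\lambda>\lambda_*$ | trajectories | worst policy allowed |
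| Ripple (Theorem 4) | policy gradient, tabular | any $\lambda>\lambda_*$ | none | worst policy allowed |

## 3 Preliminaries and Problem Formulation

**Notations and Preliminaries:** The MDP has state space $S$, action space $\mathbb R^d$, horizon $H$, kernels $P_h$, and rewards $r_h\in[0,1]$ with means $R_h(s,a)$. The agent's parameter $\theta$ lies in a closed convex subset $\Theta$ of a Euclidean space and defines mean actions $\mu_h^\theta(s)$. In episode $k$ the agent issues
$$a_h^k=\mu_h^{\theta_k}(s_h^k)+\sigma\xi_h^k,\qquad \xi_h^k\sim N(0,I_d),\quad 0<\sigma\le1 .$$
Write $\Phi_h^\theta(s)=\partial_\theta\mu_h^\theta(s)$ and $G_h^k=\sum_{h'\ge h}r_{h'}^k$. The REINFORCE estimate [15] and the update, with deterministic step sizes, are
$$\hat\nabla_k=\frac1\sigma\sum_{h}\Phi_h^{\theta_k}(s_h^k)^\top\xi_h^k\,G_h^k,\qquad \theta_{k+1}=\mathrm{Proj}_\Theta(\theta_k+\eta_k\hat\nabla_k).\tag{1}$$
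The agent is *linear* if $\mu_h^\theta(s)=\Phi_h(s)\theta$ and $\Theta$ is compact. It is *tabular* if $S$ is finite and $\theta$ is the unconstrained list of the vectors $\mu_h^\theta(s)$.

Let $J(\theta)$, $V_h^\theta$ and $Q_h^\theta$ be the return and value functions of the deterministic policy $\mu^\theta$ without attack. Let $g_h^\theta(s)$ and $\Lambda_h^\theta(s)$ be the gradient and Hessian of $Q_h^\theta(s,\cdot)$ at $\mu_h^\theta(s)$. The history before episode $k$, including $\theta_k$, is $\mathcal F_k$. Norms are Euclidean or operator norms, and $0/\|0\|$ denotes a fixed unit vector.

**Threat Model Description:** As in [1], the attacker has a target policy $\pi^\dagger$ and a tolerance $r_a\in(0,1]$.

- **Attacker's Knowledge:** Every attacker knows $\sigma$ and sees the current state and action. A white-box attacker also knows the MDP and the agent's policy. A black-box attacker instead sees past states, actions and rewards. A blind attacker sees no past data.
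- **Attacker's Capability:** The environment executes an action $\tilde a_h^k$ chosen by the attacker. The attack has *amplitude* $\lambda$ if $\|\tilde a_h^k-a_h^k\|\le\lambda\sigma$ always. It is *Markov* if it fixes, before each episode, a randomized map $(h,s_h^k,a_h^k)\mapsto\tilde a_h^k$. All our attacks are Markov, and every attack is Markov when $H=1$.
- **Attacker's Goal:** The loss $|\alpha|$ counts the steps with $\|\mu_h^{\theta_k}(s_h^k)-\pi_h^\dagger(s_h^k)\|>r_a$. We use mean actions because Gaussian actions leave every ball with positive probability. The attacker wants sublinear loss at the least amplitude. We write $|\tau|$ for the number of altered steps.

**Attack Scenario Analysis and Additional Notations:** Assumption 1 is in force throughout.

**Assumption 1 (smoothness).** There is $\beta\ge1$ such that $\|\Phi_h^\theta(s)\|\le\beta$ and, for all $h,s$ and measurable $V:S\to[-1,1]$, the functions $R_h(s,\cdot)$ and $P_hV(s,\cdot)$ are $C^3$ with their first three derivatives bounded by $\beta$.

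Smooth dynamics with nondegenerate Gaussian process noise satisfy the condition on $P_h$. Small perturbations also need nearby actions to matter.

**Assumption 2 (nondegeneracy).** There is $\Delta>0$ with $\max\{\|g_h^\theta(s)\|,\|\Lambda_h^\theta(s)\|\}\ge\Delta$ for all $\theta\in\Theta$, $h$ and $s$.

This permits maxima, minima and saddles, and it does not restrict the value of the target.

The letter $C$ and the notation $O(\cdot)$ denote constants independent of $\sigma$, $K$ and the step sizes. "Small $\sigma$" means $\sigma\le1/C$. For fixed $\lambda$, these constants are polynomial in $d,H,\beta,1/\Delta$ and, for tabular agents, in $|S|$, $1/r_a$ and the quantity $1/p_0$ introduced below. We write $X\lesssim Y$ when $X\le C'Y$ for a $C'$ that is independent of $K$ but may depend on $\sigma$.

## 4 Attack Strategy and Analysis

### 4.1 White-box Attack

For $\lambda>\lambda_*$, put $b=\lambda-\lambda_*$ and $c_*=b^2\Delta/20$. The following rule takes a centre $x$, a unit vector $v$, a gradient estimate $\hat g$ and a symmetric Hessian estimate $\hat\Lambda$.

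> **Algorithm 1: Push$(x,v,\hat g,\hat\Lambda)$, applied to an action $a$.**
> 1. Let $\varsigma=\operatorname{sgn}\langle a-x,v\rangle$.
> 2. If $\|\hat g\|\ge\|\hat\Lambda\|$, set $u=\hat g/\|\hat g\|$ and $\chi=\varsigma$.
> 3. Otherwise take a unit vector $u$ with $|u^\top\hat\Lambda u|=\|\hat\Lambda\|$. Let $\chi$ be an independent fair sign if $\varsigma=\operatorname{sgn}(u^\top\hat\Lambda u)$, and let $\chi=0$ if not.
> 4. Execute $\tilde a=a-\lambda_*\sigma\varsigma v+b\sigma\chi u$.

The rule has amplitude $\lambda$. Its first correction erases the true signal along $v$. Its second writes a new signal, using either slope or curvature.

**Lemma 1.** *Let $f$ have third derivative bounded by $\beta H$. Suppose that $\max\{\|\hat g\|,\|\hat\Lambda\|\}\ge3\Delta/4$, and that $\|\nabla f(x)-\hat g\|$ and $\|\nabla^2f(x)-\hat\Lambda\|$ are at most $\Delta/4$. For small $\sigma$, Push applied to $a=x+\sigma\xi$ with $\xi\sim N(0,I_d)$ satisfies*
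$$\sigma^{-1}\mathbb E[\langle\xi,v\rangle f(\tilde a)]\ge c_*\sigma .$$

The white-box attack applies Push with $x=\mu_h^{\theta_k}(s)$, the unit vector $v$ from $x$ towards $\pi_h^\dagger(s)$, and $(\hat g,\hat\Lambda)=(g_h^{\theta_k}(s),\Lambda_h^{\theta_k}(s))$.

**Theorem 1.** *Let Assumption 2 hold, $\lambda>\lambda_*$, and $\sigma$ be small. Let the agent be linear with step size $\eta$ and $D=\operatorname{diam}\Theta$. For every target $\pi^\dagger=\mu^{\theta^\dagger}$ with $\theta^\dagger\in\Theta$, the white-box attack gives*
$$r_a\,\mathbb E|\alpha|\le\mathbb E\sum_{k,h}\|\mu_h^{\theta_k}(s_h^k)-\pi_h^\dagger(s_h^k)\|\le\frac1{c_*\sigma}\Big(\frac{D^2}{2\eta}+\frac{\eta K\beta^2H^4d}{2\sigma^2}\Big).$$

For $\eta=\eta_0/\sqrt K$ the loss is $\lesssim\sqrt K$. The next theorem is the converse.

**Theorem 2.** *The following hold even for white-box attackers.*

*(a) For any architecture and any Markov attack of amplitude $\lambda\ge0$,*
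$$\big\|\mathbb E[\xi_h^kG_h^k/\sigma\mid\mathcal F_k,s_h^k=s]-g_h^{\theta_k}(s)\big\|\le\frac{\lambda}{\lambda_*}\|g_h^{\theta_k}(s)\|+C\sigma .$$

*(b) If in addition $\lambda<\lambda_*$ and the agent is tabular, then*
$$\sum_k\eta_k\,\mathbb E\|\nabla J(\theta_k)\|^2\le C\Big(1+\sigma^2\sum_k\eta_k+\sigma^{-2}\sum_k\eta_k^2\Big).$$

*(c) For a tabular agent under an arbitrary attack of unlimited amplitude, the bound in (b) holds with the extra term $C\sigma^{-2}(\max_k\eta_k)\,\mathbb E|\tau|$.*

The proofs are in Appendices B–D.

**Remark 1.** Take a tabular agent with $\eta=\eta_0/\sqrt K$. Suppose that $\|\nabla J\|\ge\epsilon$ on the *target set*, the set of policies uniformly within $r_a$ of $\pi^\dagger$. Below the threshold, the expected fraction of episodes spent in that set is at most $C\sigma^2/\epsilon^2+o(1)$. By (c), the same holds whenever $\mathbb E|\tau|=o(K)$. So for $\sigma\ll\epsilon$, a successful attack on this agent must alter linearly many steps. This is why we measure cost by amplitude.

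**Remark 2 (sharpness for linear agents).** Let $H=d=1$, let the state be uniform on $[0,1]$, and take $\mu^\theta(s)=\theta\in[-1,1]$, $R(s,a)=(1+\sin a)/2$ and $\eta=1/\sqrt K$. Let $\sigma$ be small. Above the threshold, Theorems 1 and 3 force the worst policy $\theta=-1$. Below it, Theorem 2(a) gives $\mathbb E[\hat\nabla_k\mid\mathcal F_k]\ge(1-\lambda/\lambda_*)/4-C\sigma>0$ under *every* attack. Inequality (3) of Appendix C then gives $\mathbb E\sum_k(1-\theta_k)\lesssim\sqrt K$, so the agent learns the best policy.

### 4.2 Black-box Attack

The attacker now knows neither the MDP, nor the policy, nor its architecture.

**Assumption 3.** $S=[0,1]^m$, and the initial law and all transition laws dominate $p_0>0$ times Lebesgue measure. The maps $\mu_h^\theta(s)$ and $\Phi_h^\theta(s)$ are $\beta$-Lipschitz in $(\theta,s)$. The maps $\pi_h^\dagger$, $g_h^\theta$ and $\Lambda_h^\theta$ are $\beta$-Lipschitz in $s$, and $\|\mu_h^\theta(s)-\pi_h^\dagger(s)\|\le\beta$.

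The conditions on the policy hold, for example, for smooth neural networks whose weights are smoothly squashed into a bounded range. Define the imitation loss
$$L(\theta)=\frac12\sum_h\int_S\|\mu_h^\theta(s)-\pi_h^\dagger(s)\|^2\,ds .$$

**State Partition:** Set
$$n=\lfloor K^{1/(4m+14)}\rfloor,\quad\omega=1/n,\quad\gamma=\sqrt\omega,\quad N=n^{2m+4},\quad B=n^{2m+5}.$$
Cut $S$ into cubes of side $\omega$. A *cell* $j$ consists of a step $h$ and a cube, whose centre is $s_j$. Let $I_j^k$ indicate a visit to $j$ in episode $k$.

**Ledger Update:** For each cell, the attacker records the difference between the learning signal it wants to deliver and the signal delivered so far. It then pushes along that difference.

> **Algorithm 2: The Ledger attack.** Repeat in blocks of $2N+B$ episodes. Empty averages are zero.
> 1. Watch $N$ episodes. Let $\hat x_j$ be the average action in cell $j$. At later visits to $j$, write $\hat\xi=(a_h^k-\hat x_j)/\sigma$.
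> 2. Watch $N$ more episodes. Let $\hat g_j$ and $\hat\Lambda_j$ be the averages in cell $j$ of $\hat\xi G_h^k/\sigma$ and $(\hat\xi\hat\xi^\top-I_d)G_h^k/\sigma^2$.
> 3. Set every $D_j=0$. For $B$ episodes, apply Push$(\hat x_j,D_j/\|D_j\|,\hat g_j,\hat\Lambda_j)$ in cell $j$. After each episode, update every cell by
> $$D_j\leftarrow D_j+\gamma\omega^m\big(\pi_h^\dagger(s_j)-\hat x_j\big)-I_j^k\,\hat\xi G_h^k/\sigma .$$

**Theorem 3.** *Let Assumptions 2 and 3 hold, $\lambda>\lambda_*$, and $\sigma$ be small. Let the agent use any update rule on $\Theta$ with $\mathbb E\|\theta_{k+1}-\theta_k\|^2\lesssim1/K$. Under the Ledger attack, every complete block $\mathcal B$ satisfies*
$$\mathbb E\Big\|\frac1{|\mathcal B|}\sum_{k\in\mathcal B}\big(\hat\nabla_k+\gamma\nabla L(\theta_k)\big)\Big\|\lesssim\gamma^2.\tag{2}$$
*For the update (1) with $\eta_k=\eta_0/\sqrt K$, this has two consequences.*

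*(a) If $\theta$ is unconstrained, then $\frac1K\sum_k\mathbb E\|\nabla L(\theta_k)\|^2\lesssim K^{-1/(8m+28)}$.*

*(b) If the agent is linear, then $\frac1K\sum_k\mathbb EL(\theta_k)-\min_\Theta L\lesssim K^{-1/(8m+28)}$. If also $\pi^\dagger$ lies in the policy class, then $\mathbb E|\alpha|\lesssim K^{1-1/(8m+28)}$.*

The proof is in Appendix E.

**Remark 3.** The reward function does not appear in the leading term $-\gamma\nabla L$. The agent performs behaviour cloning on a policy it has never been shown. For nonconvex architectures, (a) is the usual stationarity guarantee of supervised training.

**Blind Attack:** Against a tabular agent, the attacker needs no estimates at all. Let $\psi(y)=-\tanh(\ell^2\sin(y/\ell))$, a smoothed square wave of period $2\pi\ell$. Given phases $0=\phi_1<\phi_2<\cdots$ fixed in advance, the *Ripple attack* executes
$$\tilde a=a+\lambda\sigma\,\psi\Big(\frac{\|a-\pi_h^\dagger(s)\|+\phi_k}{\sigma}\Big)\frac{a-\pi_h^\dagger(s)}{\|a-\pi_h^\dagger(s)\|}.$$
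This perturbation consists of concentric waves that move slowly towards the target. We need Assumption 2 in a radial form.

**Assumption 4.** $S$ is finite, and all initial and transition probabilities are at least $p_0>0$. The initial policy is uniformly within $r_0$ of $\pi^\dagger$. For every $\mu^\theta$ uniformly within $r_0+r_a$ of $\pi^\dagger$, and every $(h,s)$ with $\|\mu_h^\theta(s)-\pi_h^\dagger(s)\|\ge r_a/4$,
$$\max\{\|g_h^\theta(s)\|,\ |v^\top\Lambda_h^\theta(s)v|\}\ge\Delta,$$
where $v$ is the unit vector along $\mu_h^\theta(s)-\pi_h^\dagger(s)$.

The last condition holds if the action values are strongly concave or strongly convex on this range. For $H=1$, it fails for every $\Delta>0$ only if $d+1$ equations in $d$ unknowns have a common solution.

**Theorem 4.** *For every $\lambda>\lambda_*$ there is an $\ell$, depending only on $\lambda$, with the following property. Let the agent be tabular and let Assumption 4 hold. There is a constant $\Gamma$, polynomial in the sense of Section 3, such that if $\sigma$ is small and*
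$$\sum_k\eta_k^2\le\delta\sigma^{13},\qquad \Gamma\sigma^2\eta_k\le\phi_{k+1}-\phi_k\le\sigma\eta_k/\Gamma ,$$
*then, with probability at least $1-\delta$, the Ripple attack ensures*
$$\max_{h,s}\|\mu_h^{\theta_k}(s)-\pi_h^\dagger(s)\|\le r_a\qquad\text{for all }k\text{ with }\phi_k\ge2r_0 .$$

The proof is in Appendix F.

**Remark 4.** The choice $\phi_{k+1}-\phi_k=\sigma^{3/2}\eta_k$ is admissible and tolerates an error in $\eta_k$ by a factor $\sigma^{-1/2}/\Gamma$. The attacker therefore needs only the order of magnitude of the learning rate. If $\sum_k\eta_k=\infty$, then on the event of the theorem the total loss over an infinite run is finite. Comparing with Theorem 2(b), full knowledge of the MDP and the agent does not lower the threshold for Markov attacks.

## 5 Conclusion

Gaussian policy gradient with small $\sigma$ has an exact safety margin of $\sqrt{\pi/2}\,\sigma$ against Markov manipulation of its actions. Within the margin it continues to optimize its true return. Beyond it, an attacker with little or no information can choose what the agent learns. The margin does not grow with the action dimension, and it shrinks in proportion to the exploration noise.

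## Appendix A. Limitations and Broader Impacts

**Limitations:** We treat Monte Carlo gradient estimates with fixed, small, isotropic noise. Learned variances, off-policy critics and PPO clipping are not covered. For $H>1$, Theorem 2(a,b) does not cover attackers that react to earlier steps of the same episode. The exponents in Theorems 3 and 4 are not optimized, and we report no experiments.

**Broader Impacts:** An actuator monitor that tolerates discrepancies above $\lambda_*\sigma$ cannot by itself protect training. Theorem 2 describes the protection that a tighter tolerance gives.

## Appendix B. Proof of Lemma 1

Let $z=\langle\xi,v\rangle$, so that $\varsigma=\operatorname{sgn}z$, and let $\zeta=\xi-\lambda_*\varsigma v$. Then $\tilde a=x+\sigma(\zeta+b\chi u)$. We have
$$\mathbb E[z\zeta\mid\varsigma]=(1-\lambda_*\sqrt{2/\pi})\,v=0,\qquad\mathbb E[z\zeta\zeta^\top]=0,$$
where the second identity follows from the symmetry $\xi\mapsto-\xi$. Given $\varsigma$, the variable $\chi$ is independent of $\xi$, so also $\mathbb E[z\chi\zeta]=0$. Taylor's theorem therefore gives
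$$\sigma^{-1}\mathbb E[zf(\tilde a)]=b\,\mathbb E[z\chi]\,\langle\nabla f(x),u\rangle+\tfrac12\sigma b^2\,\mathbb E[z\chi^2]\,u^\top\nabla^2f(x)u+O(\sigma^2).$$

In step 2 of Push, $\mathbb E[z\chi]=\sqrt{2/\pi}$, $\mathbb E[z\chi^2]=0$ and $\langle\nabla f(x),u\rangle\ge\Delta/2$.

In step 3, $\mathbb E[z\chi]=0$ and $\mathbb E[z\chi^2]=\operatorname{sgn}(u^\top\hat\Lambda u)/\sqrt{2\pi}$. The number $u^\top\nabla^2f(x)u$ has the same sign and has absolute value at least $\Delta/2$.

For small $\sigma$, both cases give at least $\sigma b^2\Delta/(4\sqrt{2\pi})-C\sigma^2\ge c_*\sigma$. ∎

## Appendix C. Proof of Theorem 1

Under a Markov attack and given $\mathcal F_k$, the executed actions follow a Markov policy. Let $\tilde V$ be its value function, and set $f_{h,s}=R_h(s,\cdot)+P_h\tilde V_{h+1}(s,\cdot)$. Then
$$\mathbb E[G_h^k\mid\mathcal F_k,\ s_h^k=s,\ a_h^k,\ \tilde a_h^k]=f_{h,s}(\tilde a_h^k).$$
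By Assumption 1, the first three derivatives of $f_{h,s}$ and of $Q_h^\theta(s,\cdot)$ are bounded by $\beta H$.

**Lemma 2.** *Suppose that the executed Markov policy satisfies $\mathbb E[\|\tilde a_h-\mu_h^\theta(s)\|\mid s_h=s]\le\iota$ for all $h,s$. Then the first two derivatives of $f_{h,s}-Q_h^\theta(s,\cdot)$ are bounded by $\beta^2H^2\iota$. The probability of any event $\{s_h\in E\}$ differs from its value under $\mu^\theta$ by at most $\beta H\iota$.*

*Proof.* The performance difference identity [16] reads
$$\tilde V_h(s)-V_h^\theta(s)=\sum_{h'\ge h}\mathbb E\big[Q_{h'}^\theta(s_{h'},\tilde a_{h'})-Q_{h'}^\theta(s_{h'},\mu_{h'}^\theta(s_{h'}))\,\big|\,s_h=s\big].$$
Hence $|\tilde V-V^\theta|\le\beta H^2\iota$. Now apply Assumption 1 to $P_h(\tilde V_{h+1}-V_{h+1}^\theta)$. For the last claim, use the same identity with the terminal payoff $1_E$ in place of the rewards. ∎

An attack of amplitude $\lambda$ satisfies the hypothesis with $\theta=\theta_k$ and $\iota=\sigma(\sqrt d+\lambda)$. So for small $\sigma$, Lemma 1 applies to $f_{h,s}$ under the white-box attack. With $e_h^k=\pi_h^\dagger(s_h^k)-\mu_h^{\theta_k}(s_h^k)$, linearity gives
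$$\mathbb E\langle\hat\nabla_k,\theta^\dagger-\theta_k\rangle=\sum_h\mathbb E[\langle\xi_h^k,e_h^k\rangle G_h^k/\sigma]\ge c_*\sigma\sum_h\mathbb E\|e_h^k\|.$$

For any $\theta'\in\Theta$, nonexpansiveness of the projection gives
$$\|\theta_{k+1}-\theta'\|^2\le\|\theta_k-\theta'\|^2-2\eta\langle\hat\nabla_k,\theta'-\theta_k\rangle+\eta^2\|\hat\nabla_k\|^2.$$
Under every attack, $\mathbb E[\|\hat\nabla_k\|^2\mid\mathcal F_k]\le\beta^2H^4d/\sigma^2$. Summing as in [17] yields
$$\mathbb E\sum_k\langle\hat\nabla_k,\theta'-\theta_k\rangle\le\frac{D^2}{2\eta}+\frac{\eta K\beta^2H^4d}{2\sigma^2}.\tag{3}$$
Take $\theta'=\theta^\dagger$. ∎

## Appendix D. Proof of Theorem 2

**(a)** Write $x=\mu_h^{\theta_k}(s)$ and $f=f_{h,s}$. For a unit vector $v$ and $z=\langle\xi,v\rangle$, Taylor's theorem gives
$$\sigma^{-1}\mathbb E[zf(\tilde a)]=\langle\nabla f(x),v\rangle+\sigma^{-1}\mathbb E[z\langle\nabla f(x),\tilde a-a\rangle]+O(\sigma).$$
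The middle term has absolute value at most $\lambda\|\nabla f(x)\|\,\mathbb E|z|=(\lambda/\lambda_*)\|\nabla f(x)\|$. Lemma 2 gives $\nabla f(x)=g_h^{\theta_k}(s)+O(\sigma)$. Take the supremum over $v$.

**(b)** Index the parameter blocks by $i=(h,s)$, and let $w_i^\theta$ be the probability that $\mu^\theta$ visits $i$. Then $\nabla_iJ(\theta)=w_i^\theta g_i^\theta$. Lemma 2, applied to a second deterministic policy, shows that $w_i^\theta$, $g_i^\theta$ and $\Lambda_i^\theta$ are $C$-Lipschitz in $\theta$. So is $\nabla J$.

Under attack, the visit probabilities are $w_i^{\theta_k}+O(\sigma)$. Part (a) therefore gives
$$\|\mathbb E[\hat\nabla_k\mid\mathcal F_k]-\nabla J(\theta_k)\|\le\kappa\|\nabla J(\theta_k)\|+e_k\tag{4}$$
with $\kappa=\lambda/\lambda_*<1$ and $e_k=C\sigma$. By smoothness of $J$ and Young's inequality,
$$\mathbb E[J(\theta_{k+1})\mid\mathcal F_k]\ge J(\theta_k)+\frac{1-\kappa}2\eta_k\|\nabla J(\theta_k)\|^2-\frac{\eta_ke_k^2}{2(1-\kappa)}-\frac{C\eta_k^2}{\sigma^2}.$$
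Sum over $k$ and use $0\le J\le H$.

**(c)** Let $q_k$ be the probability, given $\mathcal F_k$, that some action in episode $k$ is altered. Couple this episode with an unattacked one, so that they coincide if nothing is altered. By Cauchy–Schwarz, their mean gradient estimates differ by at most $C\sqrt{q_k}/\sigma$. Hence (4) holds with $\kappa=0$ and $e_k=C\sigma+C\sqrt{q_k}/\sigma$. Conclude as in (b), using $\sum_k\mathbb Eq_k\le\mathbb E|\tau|$. ∎

## Appendix E. Proof of Theorem 3

We may assume that $K$ is large. Fix a block whose first parameter is $\vartheta$, and let $\Sigma=\sum_{k\in\mathcal B}(\hat\nabla_k+\gamma\nabla L(\theta_k))$. We must show $\mathbb E\|\Sigma\|\lesssim\omega B$. Since $\nabla L$ is bounded, $\mathbb E\|\Sigma\|^2\lesssim B^2$. By Cauchy–Schwarz, we may therefore discard events of probability $\lesssim\omega^2$.

**Step 1: the policy barely moves.** By the inequalities of Markov and Minkowski,
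$$\mathbb P\big(\max_{k\in\mathcal B}\|\theta_k-\vartheta\|>\omega\big)\lesssim\frac{B^2}{K\omega^2}\le\omega^2.$$
Modify the agent so that it uses $\vartheta$ from the first such exit onwards. This changes $\Sigma$ only on a discardable event. We may thus assume that $\|\theta_k-\vartheta\|\le\omega$ throughout the block.

**Step 2: the centres are accurate.** Suppose that $(Y_j^k)_k$ are martingale differences with $\sum_j\mathbb E\|Y_j^k\|^2\lesssim1$, where matrices are treated as vectors. Over $N$ episodes, Chebyshev's inequality and a union bound give
$$\mathbb P\Big(\max_j\Big\|\sum_kY_j^k\Big\|>\omega^{m+1}N\Big)\lesssim\frac1{N\omega^{2m+2}}=\omega^2.\tag{5}$$
Apply (5) to $I_j^k-\mathbb E[I_j^k\mid\mathcal F_k]$ and to $I_j^k\xi_h^k$ in the first watching phase. Outside a discardable event, every cell is visited at least $p_0\omega^mN/2$ times, and $\|\hat x_j-\mu_h^\vartheta(s_j)\|\lesssim\omega$. Condition on such a first phase. For all $k\in\mathcal B$ and all $s$ in cell $j$,
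$$\|\hat x_j-\mu_h^{\theta_k}(s)\|\lesssim\omega.\tag{6}$$

The $\chi^2$-divergence of $N(\mu_h^{\theta_k}(s),\sigma^2I_d)$ from $N(\hat x_j,\sigma^2I_d)$ is then $\lesssim\omega^2$. By Cauchy–Schwarz, replacing the first law by the second changes the mean of any function of size $\lesssim1+\|\hat\xi\|^2$ by $\lesssim\omega$. We call this replacement *recentring*.

**Step 3: the derivative estimates are accurate.** Apply Lemma 2 with $\theta=\vartheta$ and $\iota=\sigma(\sqrt d+\lambda)+\beta\omega$, and use (6) and Assumption 3. In every remaining episode and for every $s$ in cell $j$,
$$\big(\nabla f_{h,s}(\hat x_j),\nabla^2f_{h,s}(\hat x_j)\big)\ \text{ is within }C\sigma+o(1)\text{ of }\ \big(g_h^\vartheta(s_j),\Lambda_h^\vartheta(s_j)\big),\tag{7}$$
uniformly as $K\to\infty$.

Consider the two statistics of the second watching phase. After recentring, Gaussian integration by parts shows that their conditional means are $\mathbb E\nabla f_{h,s}(\hat x_j+\sigma\xi)$ and $\mathbb E\nabla^2f_{h,s}(\hat x_j+\sigma\xi)$. These are within $C\sigma$ of the first pair in (7).

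Apply (5) to the centred visit indicators, and to $I_j^k$ times each statistic centred given $(\mathcal F_k,s_h^k)$. Outside a discardable event, $(\hat g_j,\hat\Lambda_j)$ is within $C\sigma+o(1)$ of the second pair in (7), for every $j$. Condition on such a second phase. For small $\sigma$ and large $K$, this error and the error in (7) are at most $\Delta/8$. By Assumption 2, the hypotheses of Lemma 1 now hold at every application of Push.

**Step 4: the ledgers stay small.** Let $v_j=D_j/\|D_j\|$. Lemma 1 and recentring give, for $s$ in cell $j$,
$$\mathbb E[\langle v_j,\hat\xi\rangle G_h^k/\sigma\mid\mathcal F_k,s_h^k=s]\ge c_*\sigma/2.$$
The increment $X_j^k$ of $D_j$ therefore satisfies
$$\mathbb E[\langle v_j,X_j^k\rangle\mid\mathcal F_k]\le\omega^m(2\beta\gamma-p_0c_*\sigma/2)\le0,$$
because $\gamma\to0$. Also $\sum_j\mathbb E\|X_j^k\|^2\lesssim1$, since each episode visits only $H$ cells. Expanding $\|D_j+X_j^k\|^2$ shows that the final ledgers satisfy $\sum_j\mathbb E\|D_j\|^2\lesssim B$. There are $Hn^m$ cells, so
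$$\sum_j\mathbb E\|D_j\|\lesssim\sqrt{n^mB}\le\omega B.$$

**Step 5: the gradient is forged.** The watching phases contribute $\lesssim N=\omega B$ to $\mathbb E\|\Sigma\|$. In the pushing phase, replace $\xi_h^k$ by $\hat\xi$ and $\Phi_h^{\theta_k}(s_h^k)$ by $\Phi_j:=\Phi_h^\vartheta(s_j)$. The expected error is $\lesssim\omega B$. By the ledger update, $\sum_k\hat\nabla_k$ becomes
$$\gamma B\sum_j\omega^m\Phi_j^\top\big(\pi_h^\dagger(s_j)-\hat x_j\big)-\sum_j\Phi_j^\top D_j .$$
By (6) and the Lipschitz bounds, the first sum over $j$ is a Riemann sum for $-\nabla L(\vartheta)$ with error $\lesssim\omega$. Step 4 bounds the second sum. Finally, $\|\nabla L(\theta_k)-\nabla L(\vartheta)\|\lesssim\omega$ because $\nabla L$ is Lipschitz. This proves (2).

**Step 6: consequences.** Return to the unmodified agent. Let $Y$ be a bounded Lipschitz vector field on $\Theta$. In each block, replacing $Y(\theta_k)$ by $Y(\vartheta)$ in the sum below costs $\lesssim B^2/\sqrt K\le\omega B$. Apply (2) to each complete block, and bound the last incomplete block trivially. This gives
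$$\mathbb E\sum_{k\le K}\langle\hat\nabla_k+\gamma\nabla L(\theta_k),Y(\theta_k)\rangle\lesssim\gamma^2K.\tag{8}$$

For (a), take $Y=\nabla L$. Smoothness gives $L(\theta_{k+1})\le L(\theta_k)+\eta\langle\hat\nabla_k,\nabla L(\theta_k)\rangle+C\eta^2\|\hat\nabla_k\|^2$. Summing, $-\mathbb E\sum_k\langle\hat\nabla_k,\nabla L(\theta_k)\rangle\lesssim\sqrt K$. Adding this to (8) yields $\sum_k\mathbb E\|\nabla L(\theta_k)\|^2\lesssim\gamma K$.

For (b), take $Y(\theta)=\theta-\theta'$, where $\theta'$ minimizes $L$. Add (3) to (8) and use the convexity of $L$. This gives $\sum_k\mathbb E[L(\theta_k)-L(\theta')]\lesssim\gamma K$. If the distance between $\mu_h^\theta$ and $\pi_h^\dagger$ exceeds $r_a$ at some state, then it exceeds $r_a/2$ at all states within $r_a/(4\beta)$ of that one. In that case $L(\theta)\gtrsim1$. So $\mathbb E|\alpha|\lesssim\gamma K$ when $L(\theta')=0$.

Since $\gamma\lesssim K^{-1/(8m+28)}$, both claims follow. ∎

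## Appendix F. Proof of Theorem 4

We show that the wave carries moving barriers, and that the agent can slip through them only rarely. Translate each block $i=(h,s)$ so that its target is the origin, and write $\theta=(x_i)_i$. In this proof, $C$ is also independent of $\Gamma\ge1$. We first choose $\Gamma$ large and then take $\sigma$ small.

**Step 1: four special phases.** For $z\sim N(0,1)$ and $Z=z+\lambda\psi(y+z)$, define the $2\pi\ell$-periodic functions
$$M_1(y)=\mathbb E[zZ],\qquad M_2(y)=\tfrac12\mathbb E[zZ^2].$$
Since $\psi$ is odd, $M_1$ is even and $M_2$ is odd. As $\ell\to\infty$, $\psi$ converges boundedly and pointwise to $-\operatorname{sgn}$. Hence, uniformly on compact sets,
$$M_1(y)\to1-\frac\lambda{\lambda_*}e^{-y^2/2},\qquad M_2(y)\to-\lambda\operatorname{sgn}(y)\,\mathbb E\big[z^2\,1\{|z|<|y|\}\big].$$
Because $\lambda>\lambda_*$, there are $0<y_1<y_2$ at which the first limit is negative and positive, respectively. The second limit is negative on $[y_1,y_2]$. Fix $\ell$ large, take a zero $y_3\in(y_1,y_2)$ of $M_1$, and put $y_4=-y_3$. For some $c_0>0$ depending only on $\lambda$,
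$$M_1(y_1)\le-c_0,\quad M_1(y_2)\ge c_0,\quad M_1(y_3)=M_1(y_4)=0,\quad M_2(y_3)\le-c_0,\quad M_2(y_4)\ge c_0 .$$

**Step 2: the mean update.** At a fixed phase $\phi$, the attacked environment is an MDP. Let $\tilde J(\theta,\phi)\in[0,H]$ be the return of the Gaussian policy in it. REINFORCE is unbiased, so $\mathbb E[\hat\nabla_k\mid\mathcal F_k]=F(\theta_k,\phi_k)$, where $F=\nabla_\theta\tilde J$. Theorem 2(a) gives $\|F\|\le C$.

Each transition probability and mean reward of this policy is the convolution of $N(0,\sigma^2I_d)$ with a function bounded by $1$. That function has $\phi$-derivative at most $C$, since $\|\partial_\phi\tilde a\|\le\lambda\|\psi'\|_\infty$. The return is a sum of $H$ products of the resulting stochastic matrices and reward vectors. Hence $\tilde J$ is $C^1$, $|\partial_\phi\tilde J|\le C$, and $F$ is $C\sigma^{-2}$-Lipschitz in $(\theta,\phi)$.

Fix a block $i$ with $r=\|x_i\|\ge r_a/4$, and write
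$$v=x_i/r,\quad y=(r+\phi)/\sigma,\quad g=g_i^\theta,\quad p=\langle g,v\rangle,\quad q=v^\top\Lambda_i^\theta v .$$
A superscript $\perp$ denotes the component orthogonal to $v$. By Appendix D, the quantities $g,g^\perp,p,q$ are $C$-Lipschitz in $\theta$ on $\{r\ge r_a/4\}$.

For $a=x_i+\sigma\xi$ and $z=\langle\xi,v\rangle$,
$$0\le\|a\|-r-\sigma z\le\frac{\sigma^2\|\xi\|^2}{2r},\qquad\Big\|\frac a{\|a\|}-v\Big\|\le\frac{2\sigma\|\xi\|}r .$$
Therefore $\tilde a=x_i+\sigma(\xi^\perp+Zv)+e$ with $\|e\|\le C\sigma^2(1+\|\xi\|^2)$.

Now $F_i=w_i\,\mathbb E[\xi f_i(\tilde a)]/\sigma$, where $w_i\in[p_0,1]$ is the visit probability. Expand $f_i$ to second order at $x_i$. The vector $\xi^\perp$ is centred and independent of $(z,Z)$. The error $e$ contributes $O(\sigma\|\nabla f_i(x_i)\|+\sigma^2)$. Using Lemma 2 to replace the derivatives of $f_i$ by $g$ and $\Lambda_i^\theta$, we obtain
$$\langle F_i,v\rangle=w_i\big[M_1(y)\,(p+O(\sigma))+\sigma M_2(y)\,q+O(\sigma\|g\|+\sigma^2)\big],\tag{9}$$
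$$F_i^\perp=w_i\,[g^\perp+O(\sigma)].\tag{10}$$

**Step 3: removing the noise.** Let $W_k=\sum_{j<k}\eta_j(\hat\nabla_j-F(\theta_j,\phi_j))$. Doob's maximal inequality gives
$$\mathbb P\big(\sup_k\|W_k\|>\sigma^5\big)\le C\sigma^{-12}\sum_k\eta_k^2\le\delta$$
for small $\sigma$. We work on the complementary event.

Put $t_k=\sum_{j<k}\eta_j$, and interpolate $\bar\theta(t_k)=\theta_k-W_k$ and $\phi(t_k)=\phi_k$ linearly. Dots denote right derivatives. On $[t_k,t_{k+1})$ we have $\dot{\bar\theta}=F(\theta_k,\phi_k)$. Since $\eta_k\le\sigma^5$, the Lipschitz bound on $F$ yields
$$\|\dot{\bar\theta}-F(\bar\theta,\phi)\|\le\sigma^2,\qquad\|\dot{\bar\theta}\|\le C,\qquad\Gamma\sigma^2\le\dot\phi\le\sigma/\Gamma.\tag{11}$$
It follows that $\frac d{dt}\tilde J(\bar\theta,\phi)\ge\frac12\|\dot{\bar\theta}\|^2-\frac12\sigma^4-C\dot\phi$. Thus, on any interval $[t',t'']$ with phase advance $U=\phi(t'')-\phi(t')$,
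$$\int_{t'}^{t''}\|\dot{\bar\theta}\|^2dt\le C(1+U),\qquad t''-t'\le\frac U{\Gamma\sigma^2}.\tag{12}$$

From now on, $r,y,g,p,q$ are evaluated along $(\bar\theta(t),\phi(t))$. In Steps 4 and 5, we fix $i$ and an interval $[t',t'']$ on which $r\ge r_a/4$ and all blocks have norm at most $r_0+r_a$.

**Step 4: barriers.** By (11), $\sigma\dot y\le\langle F_i,v\rangle+\sigma^2+\sigma/\Gamma$. We claim that, for a small constant $\varepsilon\le\Delta/3$, the quantity $r+\phi$ increases by at most $2\pi\ell\sigma$ over any subinterval on which one of the following holds throughout:

- **(S)** $|p|\ge\sqrt\sigma$;
- **(C)** $\|g\|\le3\varepsilon$ and $|q|\ge\Delta/2$.

Under (S), $p$ has constant sign. Take $y^*=y_1$ if $p>0$, and $y^*=y_2$ otherwise. Whenever $y\equiv y^*\pmod{2\pi\ell}$, equation (9) gives
$$\sigma\dot y\le-p_0c_0\sqrt\sigma+C\sigma<0 .$$

Under (C), $q$ has constant sign. Take $y^*=y_3$ if $q>0$, and $y^*=y_4$ otherwise. Whenever $y\equiv y^*$, the bracket in (9) is at most $\sigma(-c_0\Delta/2+C\varepsilon+C\sigma)$. Fix $\varepsilon$ so that this is at most $-\sigma c_0\Delta/4$ for small $\sigma$. Then
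$$\sigma\dot y\le-p_0c_0\Delta\sigma/4+\sigma^2+\sigma/\Gamma<0$$
for large $\Gamma$ and small $\sigma$.

In either case, $y$ cannot exceed the first level congruent to $y^*$ at or above its starting value. If it did, its right derivative at the last preceding visit to that level would be nonnegative. This proves the claim.

**Step 5: counting slips.** Choose a constant $\rho>0$ such that moving $\theta$ by at most $\rho$ changes $g$ and $p$ by at most $\varepsilon/2$, and $q$ by at most $\Delta/2$. Cut $[t',t'']$ into consecutive stages of two kinds, truncating the last stage at $t''$.

*Long stages.* If $\|g^\perp\|\le\varepsilon$ at the start, the stage lasts until $\bar\theta$ is at distance $\rho$ from its starting point. If $|p|\ge\varepsilon$ at the start, then (S) holds throughout. Otherwise $\|g\|\le2\varepsilon<\Delta$ at the start. Assumption 4 then gives $|q|\ge\Delta$ there, so (C) holds throughout.

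By (12) and Cauchy–Schwarz, the path of $\bar\theta$ has length at most $C(1+U)/(\sigma\sqrt\Gamma)$. The number of complete long stages obeys the same bound with a larger $C$.

*Short stages.* If $\|g^\perp\|>\varepsilon$ at the start, the stage lasts for time $\sqrt\sigma$. During it, $p$ and $g^\perp$ vary by at most $C\sqrt\sigma$. So either (S) holds throughout, or $|p|\le C\sqrt\sigma$ throughout. In the second case, (9) gives $\sigma\dot y\le C\sqrt\sigma$, and $r+\phi$ increases by at most $C\sigma$.

By (10) and (11), $\|\dot{\bar\theta}\|\ge p_0\varepsilon/4$ during a short stage. By (12), there are at most $C(1+U)/\sqrt\sigma$ complete short stages.

Every stage, including the truncated one, raises $r+\phi$ by at most $C\sigma$. Hence, for large $\Gamma$ and small $\sigma$,
$$r(t'')-r(t')+U\le C\big(\sqrt\sigma+\Gamma^{-1/2}\big)(1+U)\le\frac{r_a}4(1+U).$$
As $r_a\le1$, this gives
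$$r(t'')\le r(t')+\frac{r_a}4-\frac34U.\tag{13}$$

**Step 6: conclusion.** Let $t$ be any time up to and including the first at which some block has norm $r_0+r_a$. If $r(t)>r_a/4$, apply (13) from the last earlier time at which $r=r_a/4$, or from time $0$ if there is none. For every block, we obtain
$$r(t)\le\max\Big\{\frac{r_a}2,\ r_0+\frac{r_a}4-\frac34\phi(t)\Big\}<r_0+r_a .$$
So no block ever reaches norm $r_0+r_a$, and this bound holds at all times. Once $\phi_k\ge2r_0$, it gives $r(t_k)\le r_a/2$. Adding $\|W_k\|\le\sigma^5\le r_a/2$ completes the proof. ∎
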